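# Counting Reductions from Planar #SAT to Barnette Graphs: Every Modulus, and Logarithmic Overhead for Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laakkonen, Meichanetzidis and van de Wetering showed graphically that monotone #2SAT on planar bipartite graphs of maximum degree three is #P-complete, and that its parity version is ⊕P-complete. We prove completeness for every modulus $M\ge2$ on the smaller class of Barnette graphs, which are simple, cubic, planar, bipartite and 3-connected. The reduction makes one query and needs no post-processing. If the answer may be multiplied by a known unit, a planar formula of size $L$ reduces modulo a prime $p$ to a Barnette graph with $O(L\log p)$ vertices, in time polynomial in $L$ and $p$. Exact planar #SAT therefore reduces in polynomial time to queries on Barnette graphs with $O(L\log L)$ vertices. The logarithmic factor is necessary in a black-box model of gadget substitution. We also prove completeness, for every modulus, for planar monotone formulae with exactly $k\ge2$ literals per clause and exactly $d\ge3$ occurrences per variable, counted with multiplicity.

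---

Hardness proofs for counting problems usually start from a restricted form of #SAT. The more structure the starting problem has, the easier it is to use, and the smaller its hard instances are, the more a reduction says about running times. A common choice is monotone #2SAT, which is the problem of counting the independent sets of a graph. Xia and Zhao [19] proved by interpolation that it is #P-complete on cubic planar bipartite graphs.

Counting modulo an integer is more delicate, because a fixed finite field has too few points for interpolation, and hardness can actually fail. Valiant [18] studied planar bipartite graphs with degree two on one side and three on the other. Counting their independent sets is ⊕P-complete modulo 2, yet takes polynomial time modulo 7. Faben [9] proved hardness for every modulus on bipartite graphs, without planarity or a degree bound.

Laakkonen, Meichanetzidis and van de Wetering [14] used the ZH-calculus to treat exact and modular counting together. Their reductions culminate in the theorem that monotone #2SAT on planar bipartite graphs of maximum degree three is #P-complete, and ⊕P-complete modulo 2 [14, Appendix B]. Their gadgets have logarithmic size for special moduli: $2^r+1$ for shortening clauses, $2^r$ for removing negations, and Fibonacci numbers for lowering degrees. The exact reduction changes modulus several times, and each change can square the size of the instance.

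In this paper we strengthen that theorem in three ways.

- It holds for **every modulus** (Theorem 1).
- It holds on **3-connected cubic** planar bipartite graphs. To our knowledge, this is new even for exact counting.
- Starting from a planar formula, the **size overhead is $O(\log p)$ modulo every prime $p$**, at the cost of a known unit multiplier (Theorem 2). This gives an exact reduction with queries of size $O(L\log L)$ (Corollary 1).

Small reductions are known in other settings. Hoffmann [11] obtained polylogarithmic overhead for independent sets in general graphs. Bannach, Demaine, Gomez and Hecher [2] expressed #SAT as a difference of two #2SAT counts of linear size, but we know of no planar version of their construction. Curticapean's block interpolation [8] gives queries of linear size, but needs superpolynomially many of them.

Section 1 fixes notation. Section 2 contains the main reductions, and Section 3 proves the black-box lower bound. Section 4 lists what remains open. Other clause sizes and degrees are treated in Appendix A.

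## 1 Preliminaries

### 1.1 Counting reductions

For a CNF formula $\phi$, let $\#\phi$ be its number of satisfying assignments. Let $|\phi|$ be its total number of variables, clauses and literal occurrences. The class $\#_M\mathrm P$ consists of the #P functions reduced modulo $M$. As in [14], hardness refers to polynomial-time Turing reductions.

A formula is *planar* if its variable–clause incidence graph is planar, and #PL-SAT is #SAT restricted to such formulae. Any $\phi$ can be converted in polynomial time into a planar formula of size $O(|\phi|^2)$ with the same number of solutions [13, 14, 15]. Hence #PL-SAT is complete for #P, and its version modulo $M$ is complete for $\#_M\mathrm P$.

We will assume that incidence graphs are connected. To arrange this, add the clause $x\lor\lnot x$ for each unused variable $x$. Then insert a new variable $z$ into one clause of every component, and add the clause $\lnot z$. This preserves planarity and the count, and increases the size by a constant factor.

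Write $i(G)$ for the number of independent sets of a multigraph $G$. By complementation, $i(G)$ counts the solutions of $\bigwedge_{uv\in E(G)}(x_u\lor x_v)$. A *Barnette graph* is a simple, cubic, planar, bipartite, 3-connected graph. We write **#BAR-2SAT** for the problem of computing $i(G)$ on Barnette graphs. It is a restriction of the problem #MON-BI-PL-3DEG-2SAT of [14].

### 1.2 Independent sets as ZH-diagrams

Let $G$ be a bipartite multigraph with sides $X$ and $Y$, in which some edges may be *marked*. Define
$$
Z_{\lambda,\mu}(G)=\sum_{A\text{ independent}}\lambda^{|A\cap X|}\mu^{|A\cap Y|}(-1)^{\#\{\text{marked edges with no end in }A\}},
$$
and put $Z=Z_{1,1}$. If there are no marks, then $Z(G)=i(G)$.

In the ZH-calculus [1, 14], each vertex is a Z-spider and each unmarked edge is a two-legged H-box labelled zero. We verify all rewrites by computing their tensors, so no knowledge of the calculus is needed.

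It is convenient to negate the states on one side. An $X$-vertex has *spin* 1 when it is in $A$, and a $Y$-vertex has spin 1 when it is not in $A$. An unmarked edge, with rows indexed by its $X$-end, and the weights of the $X$- and $Y$-vertices are then
$$
U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad P=\operatorname{diag}(1,\lambda),\qquad Q=\operatorname{diag}(\mu,1).
$$
A marked edge has matrix $U^{-1}$.

### 1.3 Links and cores

Fix a degree $a\ge3$. A *link* is a connected plane bipartite gadget that can replace an edge. It has an $X$-terminal and a $Y$-terminal, both of degree one and on the outer face, and all its other vertices have degree $a$. Its matrix is obtained by fixing the terminal spins and summing over the other vertices. Rows are indexed by the $X$-terminal, and the terminals' own weights are omitted. We often identify a link with its matrix.

A *core* consists of a $Y$-vertex and an $X$-vertex joined by $a-1$ parallel links $K_1,\dots,K_{a-1}$. Its matrix is
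$$
C=Q\,(K_1\circ\dots\circ K_{a-1})^{\mathsf T}P,
$$
where $\circ$ is the entrywise product. Each of its two vertices needs one more edge. Therefore:
$$
\text{if $K,K'$ are links and $C$ is a core, then $KCK'$ is a link.}\tag{1}
$$

## 2 Reductions from #SAT

We first give an exact reduction of linear size to cubic graphs with marked edges. We then remove the marks and the small cuts using ladders, and finally make the ladders short. Table 1 summarizes the results.

| Result | Modulus | Target graphs | Queries | Vertices |
|---|---|---|---|---|
| Theorem 1 | any $M$ | Barnette | 1 | $O(LM^6)$ |
| Theorem 2 | prime $p$ | Barnette | 1 | $O(L\log p)$ |
| Corollary 1 | any $M$ | planar bipartite, degree $\le3$ | one per prime factor | $O(L\log M)$ in total |
| Corollary 1 | any $M$ | Barnette | one per prime factor | $O(L\log^2M)$ in total |
| Corollary 1 | exact | Barnette | $O(L/\log L)$ | $O(L\log L)$ each |

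*Table 1: Reductions from a planar formula of size $L$. Running times are polynomial in $L$ and the value of the modulus. Only the first row is free of post-processing.*

### 2.1 #PL-SAT → marked cubic graphs

The reduction to #2SAT in [14] expands each clause using a sign, and we use the same inclusion–exclusion step. By postponing all modular arithmetic, we can handle clause size, negation, degree and bipartiteness in one construction.

**Lemma 1.** There is a finite set $\mathcal F\subset\mathrm{SL}_2(\mathbb Z)$ with the following property. Work over $\mathbb Z$ or $\mathbb Z_M$, with $\lambda,\mu$ units and $a\ge3$ fixed. Suppose we are given links with at most $b$ vertices for $(PQ)^{-1}$ and for every matrix in $\mathcal F$. Then from a planar $\phi$ we can construct, in time polynomial in $b$ and $|\phi|$, a connected plane $a$-regular bipartite multigraph $G$ with $O(b|\phi|)$ vertices and $Z_{\lambda,\mu}(G)=\#\phi$.

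*Proof.* Give each variable a bit $s$ and each clause a bit $t$. For an occurrence of a literal in a clause, define a matrix $\Phi$ by $\Phi(s,0)=1$ and
$$
\Phi(s,1)=\begin{cases}0&\text{if $s$ makes the literal true,}\\ \epsilon&\text{otherwise.}\end{cases}
$$
Here $\epsilon=-1$ for the first literal of the clause, and $\epsilon=1$ for the others. Summing the product of a clause's matrices over $t$ gives 1 if the clause is satisfied and 0 if it is not. So $\#\phi$ is the sum, over all bits, of the product of all the matrices $\Phi$.

Each of the four possible matrices $\Phi$ has one zero entry and three entries $\pm1$. Changing one sign if necessary gives $F\in\mathrm{SL}_2(\mathbb Z)$ with the same support. There is also $F'\in\mathrm{SL}_2(\mathbb Z)$ with $F\circ F'=\Phi$. Indeed, this equation fixes three entries of $F'$ to be $\pm1$, and the fourth can be chosen to make the determinant one. Let $\mathcal F$ consist of the identity $I$, these matrices $F$ and $F'$, and their transposes.

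Embed the incidence graph in the plane. Replace each vertex of degree $r$ by a cycle of $r$ $X$-vertices and $r$ $Y$-vertices, joined alternately by the links $I$ and $(PQ)^{-1}$. These links are diagonal, so all $2r$ vertices have the same spin. For either spin their total weight is one, since $(PQ)^r(PQ)^{-r}=I$. The cycle thus acts as a single Z-spider.

Assign to each incident edge, in the order of the embedding, two consecutive vertices of the cycle, $X$ before $Y$ in clockwise order. Along an incidence edge the two pairs face each other, with $X$ opposite $Y$. Join each vertex to the opposite one by $a-2$ parallel links. The result is connected, plane, bipartite and $a$-regular.

An incidence edge now carries $2a-4$ links. Choose one to contribute $F'(s,t)$ and the other $2a-5$ to contribute $F(s,t)$, transposing the matrix whenever the $X$-terminal belongs to the clause. As $2a-5$ is odd, their product is $\Phi(s,t)$. ∎

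For the rest of Sections 2.1–2.3, we take $a=3$ and $\lambda=\mu=1$.

**Lemma 2.** From a planar $\phi$ we can construct in polynomial time a connected plane cubic bipartite multigraph $G_\phi$ with $O(|\phi|)$ vertices and $Z(G_\phi)=\#\phi$. Each marked edge of $G_\phi$ bounds a face of length two together with an unmarked edge.

*Proof.* A marked edge parallel to an unmarked edge gives the core
$$
C=(U\circ U^{-1})^{\mathsf T}=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.
$$
We use marks only inside copies of this core. The matrix $UC$ has trace one and determinant one, so it has order six. By (1), both
$$
(UC)^5U=C^{-1}=U^{\mathsf T}\qquad\text{and}\qquad J=UCU=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
$$
are links. Hence $(U\circ U^{\mathsf T})^{\mathsf T}=I$ is a core, and links are closed under multiplication.

The matrices $U$ and $J$ generate $\mathrm{SL}_2(\mathbb Z)$. Since $J^4=(UJ)^3=I$, they also generate it as a monoid. Every member of $\mathcal F$ is therefore a link of constant size, and Lemma 1 applies. ∎

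### 2.2 #PL-SAT → #BAR-2SAT

The degree reduction in [14] uses the periodicity of the Fibonacci matrix to make a long path act as a wire. Simulating the inverse of a gadget is also the idea behind the anti-gadgets of Cai, Kowalczyk and Williams [5]. We apply these ideas to ladders, which keep a graph cubic and can increase its connectivity.

A *ladder of length* $\ell\ge1$ consists of two paths $u_0\dots u_{2\ell}$ and $v_0\dots v_{2\ell}$, together with the rungs $u_jv_j$. An independent set meets a rung in one of three ways, which we order as $\varnothing,u,v$. The compatibility matrix of consecutive rungs is
$$
T=\begin{pmatrix}1&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
T^2=\begin{pmatrix}3&2&2\\2&2&1\\2&1&2\end{pmatrix},\qquad \det T=1 .
$$

We also need a standard operation on Barnette graphs [12]. To *expand* a vertex of degree three, replace it by a hexagon $a_1b_2a_3b_1a_2b_3$ and a centre adjacent to $b_1,b_2,b_3$. Attach the three old edges to $a_1,a_2,a_3$. To expand a vertex *twice*, expand the new centre as well.

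A *strip* is a ladder in which each $u_j$ with $j$ odd has been expanded at most twice. Its $3\times3$ matrix counts independent sets with prescribed states on the first and last rungs. A strip of length $\ell$ has $O(\ell)$ vertices, and a plain ladder has matrix $T^{2\ell}$.

Let $e=uv$ be an edge of a plane cubic bipartite multigraph, lying between faces $F_1$ and $F_2$. At each end of $e$, one of the other two edge-ends borders $F_1$ and one borders $F_2$. To *open* $e$ with a strip, replace $u$, $v$ and $e$ by the strip. Attach the edge-ends bordering $F_1$ to $u_0,v_0$, and those bordering $F_2$ to $u_{2\ell},v_{2\ell}$:

```
        F3                            F3
    --- u ---           --- u0 --- u1 --- ... --- u2l ---
    F1  |  F2     =>    F1  |      |              |    F2
    --- v ---           --- v0 --- v1 --- ... --- v2l ---
        F4                            F4
```

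The graph stays connected, plane, cubic and bipartite. All new edges are unmarked.

**Lemma 3.** Suppose a strip of length $\ell$ has matrix $cT^{-2}$ modulo $M$. Opening all $m$ marked edges of $G_\phi$ with this strip gives an unmarked graph $G$ with $O(\ell|\phi|)$ vertices and $i(G)\equiv c^m\,\#\phi\pmod M$.

*Proof.* For each marked edge, take $F_2$ to be its face of length two. The parallel edge then merely doubles the last rung. Summing over the state of that rung gives the first rung the weights
$$
cT^{-2}(1,1,1)^{\mathsf T}=c\,(-1,1,1)^{\mathsf T}.
$$
These are $c$ times the weights of a marked edge. ∎

Put $\Delta=\operatorname{diag}(-1,1,1)$.

**Lemma 4.** Let $G$ be a connected plane cubic bipartite multigraph with $n>2$ vertices. Suppose we are given a strip with matrix $cI$ modulo $M$ and, if $G$ has marks, a strip with matrix $c'\Delta$, both of length at most $\ell$. Then we can construct in polynomial time an unmarked Barnette graph $G'$ with $O(\ell n)$ vertices, and integers $\alpha,\beta\ge0$, such that
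$$
i(G')\equiv c^\alpha(c')^\beta Z(G)\pmod M .
$$
The factor $(c')^\beta$ is absent if $G$ has no marks.

*Proof.* We open unmarked edges with the first strip and marked edges with the second. Both matrices are diagonal, so only assignments that agree on the two end rungs contribute. Each opening therefore multiplies $Z$ by $c$ or $c'$. It remains to choose which edges to open. We will only open edges of the original graph, so the expansions inside the strips can be postponed to the end.

A cubic bipartite multigraph has no bridge. Its plane dual thus has no loops, and every dual face is a triangle with three distinct corners. Let $e^*=F_1F_2$ be the dual of $e$, and let $F_3,F_4$ be the third corners of the two triangles at $e^*$. Opening $e$ subdivides $e^*$ and joins each subdivision vertex to $F_3$ and $F_4$. If $F_3\ne F_4$, no new dual edge is parallel to any other edge.

Suppose $e^*$ has a parallel edge. The two edges form a simple closed curve, and the triangles at $e^*$ lie on opposite sides of it. Their third corners are not on the curve, so $F_3\ne F_4$. Opening $e$ thus removes an edge that has a parallel and creates no such edge. After at most $3n/2$ openings, the dual is a simple triangulation with at least four vertices.

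In such a triangulation, $F_3\ne F_4$ holds at every edge. We can therefore open the remaining marked edges and keep the dual simple. Finally, expanding a vertex inserts a triangle inside a dual face and joins each of its corners to two of the old corners, as in an octahedron. This also preserves simplicity.

A simple plane triangulation with at least four vertices is 3-connected, and its dual is simple and 3-connected. Hence the resulting graph is a Barnette graph. ∎

**Theorem 1.** The following hold.

1. Given a planar $\phi$ and $M\ge2$, we can construct in time $\mathrm{poly}(|\phi|,M)$ a Barnette graph $G$ with $O(|\phi|M^6)$ vertices and $i(G)\equiv\#\phi\pmod M$.
2. For every $M\ge2$, #BAR-2SAT modulo $M$ is $\#_M\mathrm P$-complete.

*Proof.*

1. By Cayley–Hamilton, each power of $T$ is an integer combination of $I,T,T^2$. So $T^2$ has order $r\le M^3$ modulo $M$. Plain ladders of lengths $2r-1$ and $r$ have matrices $T^{-2}$ and $I$. Apply Lemmas 2, 3 and 4 in turn, with $c=1$.
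2. Membership is clear. Hardness follows from part 1 and the completeness of #PL-SAT modulo $M$. ∎

### 2.3 #PL-SAT → #BAR-2SAT with logarithmic overhead

Plain ladders produce only the powers of one matrix, so reaching its inverse takes almost a full period. Expanded vertices supply a second matrix that does not commute with the first. We show that the two produce expander graphs, in which the inverse is reached in logarithmically many steps. In a related spirit, Chan, Kontorovich and Pak [7] used the arithmetic of thin matrix semigroups to construct small planar graphs with prescribed numbers of spanning trees.

We use two published results. Let $\Gamma\le\mathrm{SL}_3(\mathbb Z[1/D])$ be generated by a finite symmetric set $\Omega$, and write $\Gamma_q$ for its image modulo $q$.

- **Super-approximation** (Salehi Golsefidy [17]). Suppose the identity component of the Zariski closure of $\Gamma$ is perfect. Then the Cayley graphs of $\Gamma_q$ form an expander family as $q$ ranges over the prime powers coprime to $D$. That is, there is $\varepsilon>0$, independent of $q$, such that $\sum_{g\in\Omega}|Bg\setminus B|\ge\varepsilon|B|$ for all $B\subseteq\Gamma_q$ with $|B|\le|\Gamma_q|/2$.
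- **Strong approximation** (Matthews, Vaserstein and Weisfeiler [16]). If $\Gamma$ is Zariski dense in $\mathrm{SL}_3$, then $\Gamma_p=\mathrm{SL}_3(\mathbb F_p)$ for all but finitely many primes $p$.

We begin by computing the strips of length one. For a possibly expanded vertex, let $f_j$ count the independent sets of the gadget when $j$ specified outside neighbours are occupied. A plain vertex has $(f_0,f_1,f_2,f_3)=(2,1,1,1)$.

Placing a gadget with values $f$ at the centre of a hexagon gives
$$
f'_{3-h}=(f_0+3f_1+3f_2+f_3)+h(f_0+f_1)+(2^h-1-h)f_0 .
$$
The three terms count the sets containing none, one, or at least two of the $h$ available vertices $a_j$. One expansion therefore gives $(26,17,12,9)$, and two give $(355,234,165,122)$.

If $u_1$ has values $f$, summing over $v_1$ shows that the strip of length one has matrix
$$
\begin{pmatrix}f_0+f_1&f_1+f_2&f_0\\ f_1+f_2&f_2+f_3&f_1\\ f_0&f_1&f_0\end{pmatrix}.
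$$
Besides $T^2$, we obtain
$$
S_1=\begin{pmatrix}43&29&26\\29&21&17\\26&17&26\end{pmatrix},\qquad
S_2=\begin{pmatrix}589&399&355\\399&287&234\\355&234&355\end{pmatrix}.
$$
Their leading principal minors are $43,\ 62,\ 625$ and $589,\ 9842,\ 1363311$ respectively. So both are positive definite, and their determinants are coprime. Every nonempty product of $T^2$, $S_1$ and $S_2$ is the matrix of a strip.

For $j=1,2$, define
$$
D_j=\det S_j,\qquad R_j=S_j^3/D_j,\qquad \Gamma^{(j)}=\langle T^2,R_j\rangle\le\mathrm{SL}_3(\mathbb Z[1/D_j]).
$$

**Lemma 5.** For $j=1,2$, the identity component $H$ of the Zariski closure of $\Gamma^{(j)}$ is perfect. For $j=1$, it is $\mathrm{SL}_3$.

*Proof.* As $H$ has finite index in the closure, it contains $T^{2r}$ and $R_j^r$ for some $r\ge1$. Suppose it preserves a proper nonzero subspace of $\mathbb C^3$. These two matrices are Hermitian, so they also preserve the orthogonal complement, and hence share an eigenvector. Since $T^2$ and $S_j$ are positive definite, this is an eigenvector of both $T^2$ and $S_j$.

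The eigenvalues $1$ and $3\pm2\sqrt2$ of $T^2$ are distinct, with eigenvectors $(0,1,-1)$ and $(\pm\sqrt2,1,1)$. Let $\delta$ be the second entry of the first row of $S_j$ minus the third, so $\delta$ is 3 or 44. The first coordinate of $S_j(0,1,-1)^{\mathsf T}$ is $\delta\ne0$. The last two coordinates of $S_j(\pm\sqrt2,1,1)^{\mathsf T}$ differ by $\pm\delta\sqrt2$ plus an integer, which is nonzero. So none of the three vectors is an eigenvector of $S_j$, and $H$ is irreducible.

A connected irreducible algebraic subgroup of $\mathrm{SL}_3(\mathbb C)$ is reductive, and its centre is finite by Schur's lemma. It is therefore semisimple, and so perfect. By the classification of three-dimensional irreducible representations, $H$ is either $\mathrm{SL}_3$ or a conjugate of $\mathrm{SO}_3$.

Suppose the second case holds for $j=1$. Then $R_1^r$ has eigenvalue one, so $S_1$ has the positive eigenvalue $\sqrt[3]{625}$. The polynomial $x^3-625$ is irreducible over $\mathbb Q$, so it must be the characteristic polynomial of $S_1$. This contradicts $\operatorname{tr}S_1=90$. ∎

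**Lemma 6.** Modulo every prime power $q$, there are strips of length $O(\log q)$ whose matrices are unit multiples of $T^{-2}$ and of $I$. For all but finitely many primes $q$, the same holds for $\Delta$. The implied constant is absolute, and the strips and units can be found in time $\mathrm{poly}(q)$.

*Proof.* Take $j=2$ if $q$ is a power of 5, and $j=1$ otherwise. Then $D_j$ is a unit modulo $q$. Write $\Gamma=\Gamma^{(j)}$. By Lemma 5, super-approximation applies to $\Omega=\{T^{\pm2},R_j^{\pm1}\}$.

We need words without inverses. Let $B_r\subseteq\Gamma_q$ be the set of products of at most $r$ factors from $\{T^2,R_j\}$. For any $B$ and $g$,
$$
|Bg^{-1}\setminus B|=|B\setminus Bg|=|Bg\setminus B|.
$$
So while $|B_r|\le|\Gamma_q|/2$, one of $T^2$ and $R_j$ adds at least $\varepsilon|B_r|/4$ new elements. As $|\Gamma_q|\le q^9$, some $r=O(\log q)$ has $|B_r|>|\Gamma_q|/2$. For each $g\in\Gamma_q$, the sets $B_r$ and $gB_r^{-1}$ then intersect. Hence $B_{2r}=\Gamma_q$.

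Given $W\in\Gamma_q$, breadth-first search finds such a word for $WT^{-2}$ in time $\mathrm{poly}(q)$. Append $T^2$ to make the word nonempty, and replace each $R_j$ by $S_j^3$. This describes a strip of length $O(\log q)$ whose matrix is $W$ times a known power of $D_j$.

Both $T^{-2}$ and $I$ lie in $\Gamma_q$. Since $\det(-\Delta)=1$, Lemma 5 and strong approximation give $-\Delta\in\Gamma_q$ for all but finitely many primes $q$. ∎

**Theorem 2.** Given a planar $\phi$ and a prime power $q$, we can construct in time $\mathrm{poly}(|\phi|,q)$ a graph $G$ and a unit $c\in\mathbb Z_q$ such that
$$
\#\phi\equiv c\cdot i(G)\pmod q .
$$
We may require any one of the following.

1. $G$ is simple, planar and bipartite, has maximum degree at most three, and has $O(|\phi|\log q)$ vertices.
2. $G$ is a Barnette graph with $O(|\phi|\log^2q)$ vertices.
3. Provided $q$ is prime, $G$ is a Barnette graph with $O(|\phi|\log q)$ vertices.

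*Proof.* Start with $G_\phi$ from Lemma 2 and the strips from Lemma 6.

1. Apply Lemma 3 and merge parallel edges. Merging does not change the independent sets.
2. Apply Lemma 3, and then apply Lemma 4 to the resulting unmarked multigraph.
3. If the search in Lemma 6 finds $-\Delta$, apply Lemma 4 directly to $G_\phi$. Otherwise $q$ belongs to a fixed finite set, and Theorem 1 gives a graph with $O(|\phi|)$ vertices. ∎

**Corollary 1.** Let $\phi$ be planar, of size $L\ge2$.

1. For any $M\ge2$, we can compute $\#\phi\bmod M$ in time $\mathrm{poly}(L,M)$ using one query $i(G)\bmod M$ for each prime factor of $M$. The queried graphs can be Barnette graphs with $O(L\log^2M)$ vertices in total. Alternatively, they can be planar bipartite graphs of maximum degree at most three with $O(L\log M)$ vertices in total.
2. We can compute $\#\phi$ exactly in polynomial time using $O(L/\log L)$ non-adaptive queries to #BAR-2SAT, each with $O(L\log L)$ vertices. In particular, #BAR-2SAT is #P-complete.

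*Proof.* For part 1, apply Theorem 2 to the maximal prime powers dividing $M$ and use the Chinese remainder theorem. The logarithms of these prime powers sum to $\log M$.

For part 2, we have $0\le\#\phi\le2^L$. By Chebyshev's estimates, there are $O(L/\log L)$ primes of size $O(L)$ whose product exceeds $2^L$. Apply Theorem 2(3) to each of them and combine the residues. ∎

### 2.4 Other Reductions

Lemma 1 allows other degrees and weights. In Appendix A we use it for planar monotone formulae with exactly $k$ literals per clause and exactly $d$ occurrences per variable, counted with multiplicity. Counting their solutions is complete for every modulus whenever $k\ge2$ and $d\ge3$.

This contrasts with $d=2$. There, Valiant [18] gave a polynomial-time algorithm modulo 7 for $k=3$, and Cai and Lu [6] extended it to general $k$ and the prime factors of $2^k-1$.

## 3 Limits of Gadget Substitution

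Some dependence on $\log q$ in Theorem 2 is unavoidable. If $\phi$ is unsatisfiable, then $i(G)$ is a positive multiple of $q$, so $G$ has at least $\log_2q$ vertices. We now show that the logarithmic factor in exact counting is also needed, if a reduction only replaces marked edges and treats the surrounding diagram as a black box.

A marked edge together with its two ends has four outgoing edges. Fixing the occupancy of their other ends defines a tensor $w\in\mathbb Z^{16}$. It has value $1$ when none of these is occupied, and value $-1$ when all are. Call these two coordinates $+$ and $-$.

Any unmarked graph with four outgoing edges likewise defines a *gadget tensor*, whose entries are positive. The value of a diagram with $m$ disjoint marked edges is $\Psi(w,\dots,w)$, where $\Psi$ is a multilinear form with integer coefficients.

**Definition 1.** A *black-box substitution procedure* is a deterministic algorithm that is given $m$ and computes $\Psi(w,\dots,w)$ for every integer multilinear form $\Psi$ with $|\Psi(w,\dots,w)|\le2^{m^2}$. It accesses $\Psi$ only through queries $\Psi(K_1,\dots,K_m)$ at gadget tensors. The *size* of a query is the total number of vertices in its gadgets.

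**Theorem 3.** The following hold.

1. There is a black-box substitution procedure with polynomially many queries, each of size $O(m\log m)$.
2. Every such procedure with at most $e^{\sqrt m}$ queries makes a query of size $\Omega(m\log m)$ on some input.

*Proof.*

1. Modulo each sufficiently large prime, the tensor of the strip for $\Delta$ in Lemma 6 is a known unit multiple of $w$. Primes of size $O(m^2)$ suffice to recover the answer.

2. Let $m$ be large and put $s=\lfloor(\log_2m)/64\rfloor$. Let $\mathcal K$ be the set of tensors of gadgets with at most $s$ vertices. Their entries lie in $\{1,\dots,2^s\}$, so $|\mathcal K|\le2^{16s}\le m^{1/4}$. For $K\in\mathcal K$, define the linear form
$$
h_K(x)=K_-x_+-K_+x_- .
$$
Then $h_K(K)=0$ and $0<h_K(w)\le2^{s+1}$.

   Run the procedure on $\Psi=0$, and suppose that all its queries have size at most $sm/2$. In each query, at least $m/2$ arguments then belong to $\mathcal K$. Choose $K'_1,\dots,K'_m$ independently and uniformly from $\mathcal K$, and set $\Psi'=h_{K'_1}\otimes\dots\otimes h_{K'_m}$. The probability that $\Psi'$ is nonzero on a given query is at most
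$$
(1-m^{-1/4})^{m/2}\le e^{-m^{3/4}/2}.
$$
By a union bound, some $\Psi'$ vanishes on all the queries, so the procedure returns zero on it. But $0<\Psi'(w,\dots,w)\le2^{m^2}$, a contradiction. ∎

This lower bound does not apply to reductions that exploit the structure of the formula.

## 4 Conclusion

Monotone #2SAT on Barnette graphs is complete for #P and for every class $\#_M\mathrm P$. Starting from a planar formula, a logarithmic size overhead suffices for prime moduli and for exact counting. The proof separates an exact encoding of linear size from the simulation of one signed edge, and expansion in matrix groups makes that simulation short.

Three questions remain. Our search for strips takes time polynomial in $q$, and we do not know whether time polynomial in $\log q$ is possible. For a general composite modulus we obtain either a single query or polylogarithmic overhead, but not both. Finally, it is open whether a polynomial-time exact reduction with queries of linear size exists. By Theorem 3, it would have to go beyond black-box substitution.

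## A #SAT → Regular Planar Monotone #SAT

A *$(k,d)$-graph* is an unmarked bipartite multigraph whose $X$-vertices have degree $k$ and whose $Y$-vertices have degree $d$. If $G$ is the incidence multigraph of a monotone formula $\psi$, with the clauses in $X$, then inclusion–exclusion gives
$$
\#\psi=Z_{-1,1}(G).\tag{2}
$$

Göbel, Lagodzinski and Seidel [10] proved that $Z_{\lambda,\mu}$ is hard on general bipartite graphs modulo any prime not dividing $\lambda\mu$. Cai and Fan [4] classified a family of exact planar counting problems that includes (2) for $k=d=3$. We treat planar $(k,d)$-graphs for all $k,d\ge3$, beginning with equal degrees.

**Lemma 7.** Fix $a\ge3$. Given a planar $\phi$, a prime $p$ and $\lambda,\mu\in\mathbb F_p^\times$, we can construct in time $\mathrm{poly}(|\phi|,p)$ a planar $(a,a)$-graph $G$ with $Z_{\lambda,\mu}(G)\equiv\#\phi\pmod p$.

*Proof.* If $C$ is an invertible core and $UC$ has order $r$, then $(UC)^{r-1}U=C^{-1}$ is a link. The core of $a-1$ plain edges is $QU^{\mathsf T}P$, so its inverse
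$$
E=\begin{pmatrix}\mu^{-1}&0\\-(\lambda\mu)^{-1}&\lambda^{-1}\end{pmatrix}
$$
is a link. The core made from $E$ and $a-2\ge1$ plain edges is $Q(E\circ U)^{\mathsf T}P=I$. The invertible link matrices are therefore closed under multiplication, and form a finite group.

In particular, $I$ is a link. The core of $a-1$ identity links is $QP$, so $QP$ is also a link by (1). The group thus contains
$$
EQP=\begin{pmatrix}1&0\\-\lambda^{-1}&1\end{pmatrix}.
$$
Some power of this matrix is $U^{\mathsf T}$, and $U$ and $U^{\mathsf T}$ generate $\mathrm{SL}_2(\mathbb Z)$. So all the links required by Lemma 1 exist. Each is built using a bounded number of products and powers, with exponents at most $p^4$, and hence has size $\mathrm{poly}(p)$. ∎

For unequal degrees we attach extra gadgets to the vertices of one side. A *pad* is a planar gadget attached to a single outside vertex, in which all the gadget's own vertices have their prescribed degrees $k$ or $d$. Its vector lists its weight when the outside vertex is unoccupied and occupied, in that order.

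**Lemma 8.** Let $k>d\ge2$, $g=\gcd(k,d)$ and $\lambda,\mu\in\mathbb F_p^\times$. There is a pad attached to an $X$-vertex by $g$ edges whose vector has no zero entry. Its size is bounded in terms of $k$ and $d$.

*Proof.* A *stub* is a plane gadget in which all vertices have their prescribed degrees, except for a root on the outer face. The root lacks some edges, which we call its legs. The vector of a stub is indexed by the occupancy of the root, and includes the root's weight.

Joining all legs of a stub with vector $y$ to one vertex on the opposite side gives the pad $(y_0+y_1,\,y_0)$. If that vertex is the root of a stub with vector $x$, then $x$ becomes
$$
\big(x_0(y_0+y_1),\ x_1y_0\big).\tag{3}
$$

Start with a single $X$-vertex and a single $Y$-vertex, with vectors $(1,\lambda)$ and $(1,\mu)$. While the two stubs have different numbers of legs, attach a copy of the one with fewer legs to the other. This is Euclid's algorithm, so it ends with $g$ legs on each.

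By (3), one of two conditions holds throughout. Either all four entries are nonzero, or one vector is $(0,c)$ with $c\ne0$ and the other has a nonzero first entry. We thus obtain a $Y$-stub with $g$ legs and vector $y\ne0$.

Suppose $y_0=0$. The corresponding pad forces an $X$-vertex to be unoccupied. Attach $k/g-1\ge1$ copies to a new $X$-vertex. This gives a stub with $g$ legs whose pad is a nonzero multiple of $(1,1)$. Attaching $d/g-1$ copies of that pad to a new $Y$-vertex gives a stub with $g$ legs and vector proportional to $(1,\mu)$. So we may assume $y_0\ne0$.

If also $y_0+y_1\ne0$, we are done. Otherwise the pad forces an $X$-vertex to be occupied. Using it, we get $X$-stubs with an occupied root and any number of legs in $\{g,2g,\dots,k-g\}$. A $Y$-vertex adjacent to such a root is unoccupied, and places no constraint on its other neighbours. There are two cases.

- If $g<d$, take one $Y$-vertex. Join it to the outside vertex by $g$ edges and to such a stub by $d-g$ edges.
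- If $g=d$, take two $Y$-vertices. Join them to the outside vertex by $1$ and $d-1$ edges respectively, and to a common stub with $d$ legs by $d-1$ and $1$ edges.

In both cases the pad is planar, and its vector is a nonzero multiple of $(1,1)$. ∎

**Theorem 4.** Fix $k,d\ge3$ and nonzero integers $\lambda,\mu$. On planar $(k,d)$-graphs, the following hold.

1. Computing $Z_{\lambda,\mu}$ modulo $M$ is $\#_M\mathrm P$-complete for every $M\ge2$ coprime to $\lambda\mu$.
2. Computing $Z_{\lambda,\mu}$ exactly is #P-hard.

*Proof.* By symmetry, assume $k\ge d$. Let $p$ be a prime not dividing $\lambda\mu$. If $k>d$, attach $(k-d)/g$ pads from Lemma 8 to each $X$-vertex of a planar $(d,d)$-graph. This gives a planar $(k,d)$-graph. Up to a known unit factor, its effect modulo $p$ is to replace $\lambda$ by some $\lambda'\ne0$. If $k=d$, put $\lambda'=\lambda$. Applying Lemma 7 with weights $\lambda',\mu$ now computes $\#\phi\bmod p$ from one query, in time $\mathrm{poly}(|\phi|,p)$.

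1. An oracle modulo $M$ thus computes any #P function modulo each prime $p$ dividing $M$. We pass to prime powers by a standard argument [3]. For fixed $j$, the function $\binom{\#\phi}{p^j}$ is in #P. By Lucas's theorem, its residue modulo $p$ is the $j$th base-$p$ digit of $\#\phi$. These digits and the Chinese remainder theorem give $\#\phi\bmod M$. For membership, replace $\lambda,\mu$ by nonnegative residues, which makes $Z_{\lambda,\mu}$ a #P function.
2. Combine the residues modulo sufficiently many small primes, as in Corollary 1. ∎

**Corollary 2.** Fix $k\ge2$ and $d\ge3$. Consider planar monotone formulae with exactly $k$ literals per clause and exactly $d$ occurrences per variable, where literals and clauses may be repeated. Counting their solutions is #P-complete, and is $\#_M\mathrm P$-complete modulo every $M\ge2$.

*Proof.* For $k\ge3$, use (2) and Theorem 4. For $k=2$, take the formula of a Barnette graph from Theorem 1 or Corollary 1. A regular bipartite graph has a perfect matching, which can be found in polynomial time. Add $d-3$ further copies of each clause in this matching. Every variable then occurs $d$ times, and the solutions and planarity are unchanged. ∎
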